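# Entrywise convergence of the Kendall's tau correlation matrix: effective dimension and a latent moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rank-based procedures rest on the fact that every entry of the Kendall's tau correlation matrix is accurate to order $\sqrt{\log d/n}$. Han and Liu [*Bernoulli* **23** (2017) 23–57] showed that under the spectral norm the dimension can be replaced by an effective rank, with no moment condition. We ask what replaces $\log d$ under the element-wise supremum norm, and whether the answer is still free of moment conditions. For any distribution with continuous margins, the $d^2$ Kendall's tau coefficients converge uniformly at least as fast as the $d$ sample means of the probability integral transforms. They converge no faster when one coordinate is independent of the rest. For transelliptical distributions generated by a Gaussian scale mixture, we determine the worst-case error for every mixing law, up to absolute constants, in terms of $n$, $d$ and the Gaussian width $w$ of the latent correlation matrix. The Gaussian rate $w/\sqrt n$ holds if and only if the latent margin has a finite mean and a square-integrable density. In the multivariate $t$ family it first fails at the Cauchy distribution. Over the whole transelliptical family no estimator avoids the loss: the minimax rate is $\min\{(w^2\log d)^{1/4}n^{-1/2},(w^2/n)^{1/3}\}$.

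## 1. Introduction

Rank correlations are the usual substitute for Pearson's correlation when high dimensional data are heavy-tailed or distorted by unknown monotone maps. Given $n$ observations of $X\in\mathbb R^d$, let $\hat T$ be the Kendall's tau sample correlation matrix and $T$ its expectation. If $X$ is transelliptical with latent correlation matrix $\Sigma$, the estimator $\hat\Sigma=[\sin(\frac\pi2\hat T_{jk})]$ satisfies
$$\|\hat\Sigma-\Sigma\|_{\max}=O_P\Big(\sqrt{\frac{\log d}{n}}\Big).\tag{1.1}$$
This bound is the main probabilistic input to rank-based graphical models and sparse PCA (Liu et al. [18], Han and Liu [14]).

Han and Liu [15] then studied the spectral norm. They obtained the rate $\|\Sigma\|_2\sqrt{r_e(\Sigma)\log d/n}$, where $r_e(\Sigma)=\operatorname{Tr}(\Sigma)/\|\Sigma\|_2$ is the effective rank. Thus correlation among the coordinates lowers the relevant dimension, and the tails of the latent distribution play no role.

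The bound (1.1) has no such refinement, although its Gaussian counterpart does. Define the Gaussian width
$$w(\Sigma):=\mathbb E\max_{j\le d}|Z_j|,\qquad Z\sim N_d(0,\Sigma).$$
Its square is at most $\min\{2\log(2d),\operatorname{rank}(\Sigma)\}$ and can be far smaller than both. For instance, it stays bounded when a sample-bounded Gaussian process is recorded on finer and finer grids. For Gaussian data, chaining bounds for quadratic processes (see Dirksen [9]) show that the sample covariance matrix has entrywise error of order at most
$$\frac{w(\Sigma)}{\sqrt n}+\frac{w(\Sigma)^2}{n}.\tag{1.2}$$
Does Kendall's tau attain (1.2), again without a moment condition? We show that it does not, and we identify the condition that is needed.

First, we consider an arbitrary $X$ with continuous marginal distribution functions $F_1,\dots,F_d$, and prove
$$\mathbb E\|\hat T-T\|_{\max}\le C\,\mathbb E\max_{j\le d}\Big|\frac1n\sum_{i=1}^nF_j(x_{ij})-\frac12\Big|.$$
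The reverse inequality holds as soon as one coordinate is independent of the others. A maximum of $d^2$ discontinuous $U$-statistics is thereby reduced to a maximum of $d$ ordinary averages.

Second, we evaluate the worst-case error for each Gaussian scale mixture. For the multivariate $t$ copula with $\nu$ degrees of freedom, the largest value of $\mathbb E\|\hat\Sigma-\Sigma\|_{\max}$ over all $d$ and all $\Sigma$ with $w(\Sigma)\le w$ is, for $3\le w\le\sqrt n$, of order
$$\frac w{\sqrt n}\quad(\nu>1),\qquad \frac w{\sqrt n}\sqrt{\log\frac{en}{w^2}}\quad(\nu=1),\qquad\Big(\frac{w^2}n\Big)^{\frac{1+\nu}{3+\nu}}\quad(\nu<1).$$
The extremal matrices are block diagonal compound symmetric, like the examples of [15], except that the correlation tends to one.

Third, we show that over the whole transelliptical family the exponent $1/3$, which appears above as $\nu\to0$, cannot be improved by any estimator.

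### 1.1. Relation to earlier work

The spectral and restricted spectral norms were studied further by Wegkamp and Zhao [26], Mitra and Zhang [20] and Barber and Kolar [1]; see also Zou and Vershynin [27]. These results do not refine (1.1). Chen [5] approximates maxima of $U$-statistics by Gaussian maxima when $\log d$ is at most a small power of $n$.

Uniform bounds for rank statistics over large classes are known in terms of the VC dimension or Rademacher average of the pairwise sign functions (Clémençon et al. [7, 8], Fan et al. [12]). They are also known for Lipschitz surrogates of the sign (Maurer and Pontil [19]). Remark 4.7 shows that the complexity of the sign functions can overstate the error of Kendall's tau by a power of $n$. We have not found Theorem 3.1, or a dependence of the rate on the latent tails, in earlier work.

The closest results concern signs of Gaussian projections. The exponent $1/3$ occurs for random hyperplane tessellations in Oymak and Recht [22], Dirksen, Mendelson and Stollenwerk [10] and Dirksen and Strachan [11]. Bartl and Mendelson [2] show that Gaussian empirical distribution functions are governed by Talagrand's $\gamma_1$ functional rather than by the width. Their bound yields the first branch of the upper bound in Theorem 4.5 up to logarithms.

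Our lower bounds borrow a mechanism from [2, 10, 11]: a small cluster containing many directions can move the observations that lie near a threshold. What is added here is the analysis of ranks, the exact dependence on the mixing law, and a lower bound valid for all estimators.

Theorem 3.1 uses the Bednorz–Latała theorem [3] through the chain rule of Chu and Raginsky [6]. Section 4 uses an observation of Schechtman [23].

### 1.2. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\asymp_\nu b$ if the constants may depend on $\nu$. For a matrix $M$, $\|M\|_{\max}:=\max_{j,k}|M_{jk}|$. The standard normal distribution function is $\Phi$, and $\psi:=2\Phi-1$. The variable $Z_0$ is standard normal, and $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs. We put
$$L:=2\log(2d),\qquad\text{so that}\qquad\sqrt{2/\pi}\le w(\Sigma)\le\sqrt L .$$

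### 1.3. Organization

Section 2 recalls the model and the estimators. Section 3 treats arbitrary distributions, and Section 4 treats the transelliptical family. The proofs are in Section 5, followed by a discussion in Section 6. The Appendix contains four lemmas based on known arguments.

## 2. Preliminaries and background

Throughout, $x_1,\dots,x_n$ are $n\ge2$ independent copies of a random vector $X\in\mathbb R^d$ with continuous margins.

### 2.1. Transelliptical distributions and scale mixtures

**Definition 2.1** (Han and Liu [14, 15]). Let $\Sigma=\mathbf A\mathbf A^T$ be a correlation matrix of rank $q$, with $\mathbf A\in\mathbb R^{d\times q}$. The vector $X$ is *transelliptical* with latent correlation matrix $\Sigma$ if, for some strictly increasing $f_1,\dots,f_d$, the vector $f(X):=(f_j(X_j))_{j\le d}$ has the law of $\xi\mathbf A\mathbf u$. Here $\mathbf u$ is uniform on the unit sphere of $\mathbb R^q$ and $\xi>0$ is independent of $\mathbf u$.

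**Definition 2.2.** Let $\mu$ be a law on $(0,\infty)$. We write $X\sim SM_d(\Sigma,\mu)$ if $f(X)$ has the law of $\zeta Z$ for some such $f$, where $\zeta\sim\mu$ and $Z\sim N_d(0,\Sigma)$ are independent. The *latent margin* is the law of $\zeta Z_1$.

These distributions are transelliptical. By Schoenberg's theorem, scale mixtures are the only elliptical families whose characteristic generator is valid in every dimension [13]. The $t$ copula corresponds to $\zeta=(\nu/\chi_\nu^2)^{1/2}$. We set
$$Q(x):=2\mathbb P(\zeta Z_1\le x)-1=\mathbb E\psi(x/\zeta).$$

### 2.2. The estimators

The entries of $\hat T$ are
$$\hat\tau_{jk}=\frac2{n(n-1)}\sum_{i<l}\operatorname{sign}(x_{ij}-x_{lj})\operatorname{sign}(x_{ik}-x_{lk}).$$
In the transelliptical model $\Sigma_{jk}=\sin(\frac\pi2T_{jk})$; see [14]. Consequently,
$$\|\hat\Sigma-\Sigma\|_{\max}\le\tfrac\pi2\|\hat T-T\|_{\max},\qquad|\hat\Sigma_{jk}|\ge|\hat\tau_{jk}|.\tag{2.1}$$

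## 3. Rate of convergence for arbitrary distributions

Let $U_{ij}:=F_j(x_{ij})$ and $V_{ij}:=2U_{ij}-1$, and define
$$\mathcal M_n:=\mathbb E\max_{j\le d}\Big|\frac1n\sum_{i=1}^nV_{ij}\Big|.$$
Each $V_{ij}$ is uniform on $[-1,1]$, so
$$c/\sqrt n\le\mathcal M_n\le\sqrt{L/n}.\tag{3.1}$$
The first theorem says that $n\mathcal M_n^2$ can always replace $\log d$.

**Theorem 3.1.** *For every $X$ with continuous margins,*
$$\mathbb E\|\hat T-T\|_{\max}\le C\mathcal M_n .$$
*For $0<\alpha<1$, with probability at least $1-\alpha$,*
$$\|\hat T-T\|_{\max}\le C\mathcal M_n+\sqrt{8\log(1/\alpha)/n}.$$

A converse needs some assumption, because $\hat T=T$ when all coordinates coincide. One independent coordinate suffices.

**Theorem 3.2.** *If $d\ge2$ and $X_1$ is independent of $(X_2,\dots,X_d)$, then*
$$\mathbb E\|\hat T-T\|_{\max}\ge\mathcal M_n/20 .$$

Appending an independent coordinate to any $X$ changes $\mathcal M_n$ by at most a factor of two. For the enlarged vector, $\mathcal M_n$ is therefore the exact order of the error, for every distribution and every $n$.

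## 4. Rate of convergence in the transelliptical family

When $X\sim SM_d(\Sigma,\mu)$, we have $V_{ij}=Q(\zeta_iZ_{ij})$. For moderate $\zeta$, the map $z\mapsto Q(\zeta z)$ varies slowly. For large $\zeta$, it is close to a jump. The following quantities measure its average roughness.

**Definition 4.1.** A *score* is an odd nondecreasing function $g:\mathbb R\to[-1,1]$ that is concave on $[0,\infty)$. The sign function is allowed. For a random score $g$ and for $\lambda\ge1$, $0\le\delta\le1$, $\eta>0$, put
$$J_g(\lambda,\delta):=\mathbb E\int_\delta^2\min\Big\{\frac{g(z)^2}{z^2},\lambda g(z)\Big\}dz,\qquad\omega_g(\eta,\delta):=\inf_{\lambda\ge1}\Big\{\lambda\eta^2+\frac{J_g(\lambda,\delta)}\lambda\Big\}.$$
For $g(z)=Q(\zeta z)$ with $\zeta\sim\mu$, we write $J_\mu$ and $\omega_\mu$.

Restricting the integral to $[1,2]$ for the lower bound, and using $g\le1$ for the upper bound, gives
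$$\tfrac12\mathbb Eg(1)^2\le J_g(\lambda,\delta)\le\min\{2\sqrt\lambda,1/\delta\}.\tag{4.1}$$
If $\zeta'$ is an independent copy of $\zeta$, then $\mathbb EQ(\zeta)=\mathbb E\psi(\zeta/\zeta')\ge\psi(1)/2$. Hence $J_\mu\ge c$ for every $\mu$.

Given $0<w\le\sqrt L$, we use from now on
$$\eta:=w/\sqrt n,\qquad\delta:=w/\sqrt L .$$
The lower bounds concern the range
$$3\le w\le\min\{\sqrt n,\sqrt L\}.\tag{4.2}$$
Let $\Sigma_*$ be the correlation matrix in which the first coordinate is uncorrelated with the others and all remaining off-diagonal entries equal $1-\delta^2/4$.

**Theorem 4.2.** *Let $\mu$ be any law on $(0,\infty)$.*

1. *If $X\sim SM_d(\Sigma,\mu)$ and $w(\Sigma)\le w\le\sqrt L$, then $\mathbb E\|\hat\Sigma-\Sigma\|_{\max}\le C\omega_\mu(\eta,\delta)$.*
2. *Under (4.2), $w(\Sigma_*)\le w$, and for $X\sim SM_d(\Sigma_*,\mu)$ we have $\mathbb E\|\hat\Sigma-\Sigma_*\|_{\max}\ge c\,\omega_\mu(\eta,\delta)$.*

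*The constants do not depend on $\mu$. Both bounds also hold for $\hat T-T$.*

The next corollary answers the question of the Introduction.

**Corollary 4.3.** *Let $Y$ have the latent margin of $\mu$, with density $p$. The following are equivalent.*

1. *There is $K<\infty$ such that $\mathbb E\|\hat\Sigma-\Sigma\|_{\max}\le Kw(\Sigma)/\sqrt n$ for all $n,d,\Sigma$ and $X\sim SM_d(\Sigma,\mu)$.*
2. *$\mathbb E|Y|<\infty$ and $\int p^2<\infty$.*

*In that case one can take $K=C(\mathbb E|Y|\int p^2)^{1/2}$.*

The condition concerns only the latent margin. The observed margins remain arbitrary.

**Corollary 4.4.** *For the $t$ copula with $\nu>0$ degrees of freedom, under (4.2),*
$$\sup_{w(\Sigma)\le w}\mathbb E\|\hat\Sigma-\Sigma\|_{\max}\asymp_\nu\begin{cases}\dfrac w{\sqrt n},&\nu>1,\\[8pt]\dfrac w{\sqrt n}\sqrt{\log\dfrac{e\min\{n,L\}}{w^2}},&\nu=1,\\[8pt]\min\Big\{\dfrac w{\sqrt n}\Big(\dfrac L{w^2}\Big)^{\frac{1-\nu}4},\Big(\dfrac{w^2}n\Big)^{\frac{1+\nu}{3+\nu}}\Big\},&\nu<1.\end{cases}$$

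For $\nu\le1$, the excess over $w/\sqrt n$ is unbounded whenever $w^2$ is small compared with both $n$ and $\log d$. For $\nu<1$, it becomes a power of $n/w^2$ when $\log d/w^2$ is such a power.

We now let the latent distribution vary. Let $\mathcal P(d,w)$ be the set of all transelliptical laws on $\mathbb R^d$ with continuous margins and $w(\Sigma)\le w$.

**Theorem 4.5.** *Under (4.2),*
$$\inf_{\tilde\Sigma}\sup_{\mathcal P(d,w)}\mathbb E\|\tilde\Sigma-\Sigma\|_{\max}\asymp\sup_{\mathcal P(d,w)}\mathbb E\|\hat\Sigma-\Sigma\|_{\max}\asymp\min\Big\{\frac{(w^2L)^{1/4}}{\sqrt n},\Big(\frac{w^2}n\Big)^{1/3}\Big\},\tag{4.3}$$
*where the infimum is over all estimators, rank-based or not. The lower bound already holds over scale mixtures.*

**Remark 4.6.** For a fixed $\mu$ satisfying Corollary 4.3, the minimax rate is $w/\sqrt n$; the lower bound is proved at the end of Section 5.5. The effective dimension is then $w^2$. Without a restriction on the latent tails, the first branch of (4.3) replaces it by the geometric mean of $w^2$ and $\log d$.

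**Remark 4.7.** Take Gaussian data with correlation matrix $\Sigma_*$. Proposition 5.3 with $g=\operatorname{sign}$ shows that the marginal empirical distribution functions, evaluated at zero, have uniform error of at least the order (4.3). So does the version of $\hat T$ built from disjoint pairs of observations. The full $\hat T$ has error $w/\sqrt n$. Theorem 3.1 therefore cannot be derived from a uniform bound on empirical distribution functions, nor from Hoeffding's reduction to disjoint pairs [16], which is the device used in [15].

## 5. Technical proofs

### 5.1. Proof of Theorem 3.1

We condition on half of the sample and approximate the resulting kernel by a Lipschitz function built from a copula. The next lemma controls the approximation error in $L^1$, which avoids the obstruction in Remark 4.7.

**Lemma 5.1.** *Let $H$ be a distribution function on $[0,1]$ and $a(u):=H(u)-u$. There is a $1$-Lipschitz function $b\ge|a|$ on $[0,1]$ with $\int_0^1b\le4\int_0^1|a|$.*

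*Proof.* Put $b(u):=\sup_{v\in[0,1]}\{|a(v)|-|u-v|\}$ and fix $t>0$. The set $\{b>t\}$ is covered by the intervals $(v-r_v,v+r_v)$ for which $r_v:=|a(v)|-t$ is positive.

If $a(v)>0$, then $v+r_v=H(v)-t<1$, and $a(u)\ge H(v)-u>t$ on $[v,v+r_v)$. If $a(v)<0$, then $v-r_v=H(v)+t>0$, and $a(u)\le H(v)-u<-t$ on $(v-r_v,v]$. So half of each interval lies in $\{|a|>t\}$.

A compact subset of $\{b>t\}$ is covered by finitely many of these intervals with no point in more than two. Its measure is therefore at most four times that of $\{|a|>t\}$. Integrating over $t$ completes the proof. ∎

*Proof of Theorem 3.1.* Replacing $x_{ij}$ by $U_{ij}$ almost surely leaves $\hat T$ unchanged. Let $m:=\lfloor n/2\rfloor$ and
$$S_{jk}:=\frac1{m^2}\sum_{i=1}^m\sum_{l=m+1}^{2m}\operatorname{sign}(U_{ij}-U_{lj})\operatorname{sign}(U_{ik}-U_{lk}).$$
The matrix $\hat T$ is the average of $S$ over all permutations of the sample. Let $\mathbb E_1$ and $\mathbb E_2$ denote integration over the first and second halves. Since $S-T=(S-\mathbb E_1S)+\mathbb E_1(S-\mathbb E_2S)$, Jensen's inequality and symmetry give
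$$\mathbb E\|\hat T-T\|_{\max}\le2\,\mathbb E\|S-\mathbb E_1S\|_{\max}.\tag{5.1}$$

For a bivariate copula $G$, put $\varphi_G(u,v):=4G(u,v)-2u-2v+1$. This function is bounded by one and is $2$-Lipschitz in each variable. Let $\mathcal F$ consist of all $\varphi_G$ and all maps $(u,v)\mapsto\ell(u)$, where $\ell$ is $1$-Lipschitz and $\ell(0)=0$. Define
$$\Lambda:=\max_{j,k}\sup_{\varphi\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\varphi(U_{ij},U_{ik})-\mathbb E\varphi(U_{1j},U_{1k})\Big|,$$
and let $\Lambda'$ be the same quantity for the second half.

Let $H_{jk}$ be the empirical distribution function of $(U_{lj},U_{lk})$ over the second half, with margins $H_j$ and $H_k$. By Sklar's theorem, which also applies to discrete laws [21], $H_{jk}(u,v)=G(H_j(u),H_k(v))$ for some copula $G$. Almost surely,
$$S_{jk}=\frac1m\sum_{i=1}^mh(U_{ij},U_{ik}),\qquad h(u,v):=\varphi_G(H_j(u),H_k(v)).$$
With $a_j(u):=H_j(u)-u$, we have
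$$|h(u,v)-\varphi_G(u,v)|\le2|a_j(u)|+2|a_k(v)|.\tag{5.2}$$

Kantorovich duality on the line gives $\int_0^1|a_j|\le\Lambda'$. If $b_j$ is the majorant from Lemma 5.1, then
$$\frac1m\sum_{i=1}^m|a_j(U_{ij})|\le\frac1m\sum_{i=1}^mb_j(U_{ij})\le\int_0^1b_j+\Lambda\le4\Lambda'+\Lambda .$$
Applying (5.2) under both the empirical and the true law yields
$$\|S-\mathbb E_1S\|_{\max}\le\Lambda+4(4\Lambda'+\Lambda)+4\Lambda'.$$
By (5.1), $\mathbb E\|\hat T-T\|_{\max}\le50\,\mathbb E\Lambda$.

Symmetrization, Lemma A.2 and desymmetrization give
$$\mathbb E\Lambda\le\frac Cm\Big(\mathbb E\max_j\sum_{i=1}^m\varepsilon_i(U_{ij}-\tfrac12)+\sqrt m\Big)\le C(\mathcal M_m+m^{-1/2}).$$
By Jensen's inequality, $m\mathcal M_m\le n\mathcal M_n$. Together with (3.1), this proves the bound in expectation.

Changing one observation changes each $\hat\tau_{jk}$ by at most $4/n$. The tail bound follows from the bounded differences inequality. ∎

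### 5.2. Proof of Theorem 3.2

For $j\ge2$ we have $T_{1j}=0$, and the linear part of the Hoeffding decomposition of $\hat\tau_{1j}$ is $\frac2n\sum_iV_{i1}V_{ij}$. The variable $V_{i1}$ is symmetric, is independent of the other coordinates, and has $\mathbb E|V_{i1}|=1/2$. Lemma A.4, Jensen's inequality and symmetrization give
$$5\,\mathbb E\max_{j\ge2}|\hat\tau_{1j}|\ge\frac1n\mathbb E\max_{j\ge2}\Big|\sum_i\varepsilon_iV_{ij}\Big|\ge\frac1{2n}\mathbb E\max_{j\ge2}\Big|\sum_iV_{ij}\Big|\ge\frac{\mathcal M_n}4 .$$
The last step uses that the first two columns of $(V_{ij})$ have the same law. ∎

### 5.3. Proof of Theorem 4.2

Let $g_1,\dots,g_n$ be independent copies of a random score $g$. They are independent of an $n\times d$ matrix $(Z_{ij})$ with independent $N_d(0,\Sigma)$ rows. We bound the maximum of $\frac1n\sum_ig_i(Z_{ij})$ from both sides.

Both bounds use the following regularization. Fix $\lambda\ge1$, $0<\delta\le1$ and a score $g$. The ratios $g(z)/z$ and $g(z)/z^2$ are continuous and nonincreasing on $(0,\infty)$. Let
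$$r:=\min\{z\ge\delta:g(z)\le\lambda z^2\}\in[\delta,1].$$
Then $g(r)\le\lambda r^2$, with equality if $r>\delta$.

Let $\bar g$ agree with $g$ outside $(-r,r)$ and be linear on $[-r,r]$. It is a score with $|\bar g|\le|g|$. Put
$$\sigma(z):=\frac{g(|z|\vee r)}{|z|\vee r},\qquad\mathcal E:=\int_0^2\sigma(z)^2dz .$$
Thus $\bar g(z)=\sigma(z)z$ and $\sigma\le\lambda r$.

On $[r,2]$ the integrand defining $J_g$ equals $\sigma^2$. Its integral over $[\delta,r]$ is at most $g(r)^2/r=\int_0^r\sigma^2$. Also $\int_r^{2r}\sigma^2\ge g(r)^2/(2r)$. Hence, for a random score,
$$J\le\mathbb E\,\mathcal E\le3J,\qquad J:=J_g(\lambda,\delta).\tag{5.3}$$
The function $\sigma$ is nonincreasing in $|z|$, and $|g(z)|\le\sigma(1)(1\vee|z|)$. For fixed $g$ and $1/2\le t\le1$, it follows that
$$\mathbb E\sigma(tZ_0)^2+\mathbb Eg(Z_0)^2\le C\mathcal E.\tag{5.4}$$

**Proposition 5.2.** *If $w(\Sigma)\le w\le\sqrt L$, then*
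$$\mathbb E\max_j\Big|\frac1n\sum_ig_i(Z_{ij})\Big|\le C\omega_g(\eta,\delta).$$

*Proof.* Fix $\lambda\ge1$. Write $g=g^{(1)}+g^{(2)}$, where $g^{(1)}:=\bar g$ if $r=\delta$ and $g^{(1)}:=g$ if $r>\delta$.

*Step 1: an increment bound.* We claim that for all $z,u\in\mathbb R$,
$$|g^{(1)}(z+u)-g^{(1)}(z)|\le9\sigma(z)^2/\lambda+2\lambda u^2.\tag{5.5}$$
By symmetry, let $z\ge0$. If $z+u\ge0$, monotonicity of $\bar g$ and $\sigma$ gives $|\bar g(z+u)-\bar g(z)|\le\sigma(z)|u|$. If $z+u<0$, then both $\bar g(z)$ and $|\bar g(z+u)|$ are at most $\bar g(|u|)\le\sigma(z)|u|$. So the increment of $\bar g$ is at most $2\sigma(z)|u|\le\sigma(z)^2/\lambda+\lambda u^2$.

When $r>\delta$ we must add the increment of $g-\bar g$. This function vanishes outside $[-r,r]$ and is bounded by $g(r)=\lambda r^2$. If $z\le2r$, then $\sigma(z)\ge\lambda r/2$, so the increment is at most $2\lambda r^2\le8\sigma(z)^2/\lambda$. If $z>2r$, the increment vanishes unless $|u|>r$, and it is then at most $\lambda u^2$. This proves (5.5).

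*Step 2: the first part.* Condition on $g_1,\dots,g_n$, and for $y\in\mathbb R^n$ put
$$\Gamma(y):=\Big|\sum_ig_i^{(1)}(y_i)\Big|+\frac9\lambda\sum_i\sigma_i(y_i)^2.$$
Let $\bar\Gamma$ be its mean under $N_n(0,I_n)$. The set $\mathcal A:=\{\Gamma\le2\bar\Gamma\}$ has Gaussian measure at least $1/2$. By (5.5), for every $z\in\mathbb R^n$,
$$\Big|\sum_ig^{(1)}_i(z_i)\Big|\le2\bar\Gamma+2\lambda\operatorname{dist}(z,\mathcal A)^2.$$
Apply this to each column of $(Z_{ij})$ and use Lemma A.3. Oddness of the scores, (5.3) and (5.4) give $\mathbb E\bar\Gamma\le C(\sqrt{nJ}+nJ/\lambda)$. Since $\sqrt{nJ}\le nJ/\lambda+\lambda$ and $w^2\ge2/\pi$,
$$\mathbb E\max_j\Big|\sum_ig_i^{(1)}(Z_{ij})\Big|\le C(nJ/\lambda+\lambda w^2).$$

*Step 3: the second part.* The function $g^{(2)}$ is odd, is supported in $[-\delta,\delta]$, and is bounded by $\kappa:=\lambda\delta^2$. Moreover,
$$\mathbb Eg^{(2)}(Z_0)^2\le\delta\,\mathbb E[g(\delta)^2\mathbf 1_{r=\delta}]\le\delta^2\,\mathbb E\,\mathcal E\le3\delta^2J.$$
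The exponential moment bound for a maximum, with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\mathbb E\max_j\Big|\sum_ig_i^{(2)}(Z_{ij})\Big|\le\kappa\log(2d)+\frac{3n\delta^2J}\kappa=\frac{\lambda w^2}2+\frac{3nJ}\lambda .$$
Add the two parts, divide by $n$, and take the infimum over $\lambda$. ∎

**Proposition 5.3.** *Under (4.2), with $\Sigma=\Sigma_*$,*
$$\mathbb E\max_{j\ge2}\Big|\frac1n\sum_ig_i(Z_{ij})\Big|\ge c\min\{\omega_g(\eta,\delta),J_g(1,\delta)\}-\frac C{\sqrt n}.$$

*Proof.* For $j\ge2$, write $Z_{ij}=v_i+\frac\delta2Y_{ij}$ with independent $v_i\sim N(0,1-\delta^2/4)$ and $Y_{ij}\sim N(0,1)$.

If $J_g(1,\delta)<\eta^2$, take $\lambda=1$. Otherwise, continuity and (4.1) provide $\lambda\ge1$ with $J=\lambda^2\eta^2$. In both cases,
$$J\le\lambda^2\eta^2,\qquad J/\lambda\ge\tfrac12\min\{\omega_g(\eta,\delta),J_g(1,\delta)\}.\tag{5.6}$$
We shift the $i$th argument by $D_i:=2c_1\sigma_i(v_i)/\lambda$, where $c_1\le1$ is a small absolute constant.

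*Step 1: the gain from the shift.* Fix $g$, drop the index $i$, and write $Z=v+\frac\delta2Y$. If $|Y|\le2$, then $|v|\vee r\le2(|Z|\vee r)$, so $\sigma(Z)\le2\sigma(v)$. For $|z|\le2$ we have $\mathbb P(|Y|\le2\mid Z=z)\ge\psi(1)$. Since $g$ is nondecreasing,
$$\mathbb E[g(Z+D)-g(Z)]\ge c\int_{-2}^2\big[g(z+c_1\sigma(z)/\lambda)-g(z)\big]dz.\tag{5.7}$$

The shift inside the integral is at most $r$. For $z\in[-2,-r]$, concavity bounds the integrand below by $c_1\sigma(z)\bar g'(z)/\lambda\ge c_1\bar g'(z)^2/\lambda$ almost everywhere. On $[-r,r]$ the shift is the constant $u=c_1g(r)/(\lambda r)$, and
$$\int_{-r}^r[g(z+u)-g(z)]dz=\int_r^{r+u}g-\int_{-r}^{-r+u}g\ge ug(r)=\frac{c_1}\lambda\int_0^r(\bar g')^2.$$
Since $\sigma(z)=z^{-1}\int_0^z\bar g'$, Hardy's inequality gives $\int_0^2(\bar g')^2\ge\mathcal E/4$. Average (5.7) over $g$ and use $\mathbb Eg(Z)=0$. This yields
$$\Delta:=\mathbb Eg(Z+D)\ge c\,c_1J/\lambda.\tag{5.8}$$

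*Step 2: some column realizes the gain.* Let $W:=(g_i,v_i)_{i\le n}$ and $\theta:=(2D_i/\delta)_{i\le n}$, and put
$$R_W(y):=\frac1n\sum_ig_i(v_i+\tfrac\delta2y_i),\qquad t:=\Delta-\frac4{\sqrt n}.$$
Let $\mathbf Y\sim N_n(0,I_n)$ be independent of $W$. Then $R_W(\mathbf Y+\theta)$ is an average of independent variables in $[-1,1]$ with mean $\Delta$. It falls below $t$ with probability at most $1/16$. So, with probability at least $7/8$,
$$\mathbb P(R_W(\mathbf Y+\theta)\ge t\mid W)\ge1/2 .$$

By (5.3), (5.4) and (5.6), $\mathbb E\|\theta\|_2^2\le Cc_1^2n\eta^2/\delta^2=Cc_1^2L$. Under (4.2) we have $d\ge46$. For small $c_1$, therefore, $\|\theta\|_2^2\le\log(d-1)$ with probability at least $7/8$.

The density of $N_n(\theta,I_n)$ relative to $N_n(0,I_n)$ has second moment $e^{\|\theta\|_2^2}$. On the intersection of the two events, the Cauchy–Schwarz inequality gives
$$\mathbb P(R_W(\mathbf Y)\ge t\mid W)\ge\tfrac14e^{-\|\theta\|_2^2}\ge\frac1{4(d-1)}.$$
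Given $W$, the $d-1$ columns are independent. At least one of their averages reaches $t$ with probability at least $\frac34(1-e^{-1/4})$. The claim follows from (5.6) and (5.8). ∎

*Proof of Theorem 4.2.* Part 1 follows from (2.1), Theorem 3.1 and Proposition 5.2 with $g_i(z)=Q(\zeta_iz)$.

For part 2, the representation in the preceding proof gives $w(\Sigma_*)\le\sqrt2+\frac\delta2\sqrt L\le w$. Let $\zeta'\sim\mu$ be independent of everything else, and define the random scores
$$\tilde g_i(z):=\mathbb E_{\zeta'}\big[\psi(\zeta_i|Z_{i1}|/\zeta')\,\psi(\zeta_iz/\zeta')\big].$$
They are independent of $(Z_{ij})_{j\ge2}$. For $j\ge2$ we have $T_{1j}=0$, and the linear part of $\hat\tau_{1j}$ is
$$\frac2n\sum_i\operatorname{sign}(Z_{i1})\,\tilde g_i(Z_{ij}).$$
Because the scores are odd, dropping the signs does not change the joint law. Lemma A.4 gives
$$\mathbb E\max_{j\ge2}|\hat\tau_{1j}|\ge\frac25\,\mathbb E\max_{j\ge2}\Big|\frac1n\sum_i\tilde g_i(Z_{ij})\Big|.\tag{5.9}$$

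We have $\mathbb E\tilde g(1)\ge\frac12\psi(1)^2\,\mathbb P(|Z_0|\ge1)$. Hence $J_{\tilde g}\ge c$ by (4.1). A single column also shows that the right side of (5.9) is at least $c/\sqrt n$. Since $\omega_{\tilde g}(\eta,\delta)\le3$, Proposition 5.3 now bounds (5.9) below by $c\,\omega_{\tilde g}(\eta,\delta)$.

It remains to compare $\tilde g$ with $Q(\zeta\,\cdot)$. Suppose $|Z_1|\ge1$ and $z>0$. Splitting according to whether $\zeta'\le\zeta$ gives
$$Q(\zeta z)\le\tilde g(z)/\psi(1)+\psi(z)\le2\tilde g(z)+z .$$
The function $m_z(x):=\min\{x^2/z^2,\lambda x\}$ is nondecreasing, and $m_z(tx)\le t^2m_z(x)$ for $t\ge1$. Thus
$$m_z(Q(\zeta z))\le16\,m_z(\tilde g(z))+4$$
on the event $\{|Z_1|\ge1\}$, which is independent of $\zeta$. It follows that $J_\mu\le C(J_{\tilde g}+1)\le CJ_{\tilde g}$, so $\omega_\mu\le C\omega_{\tilde g}$. This proves part 2 for $\hat T$, and (2.1) transfers it to $\hat\Sigma$. ∎

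### 5.4. Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* By monotone convergence,
$$J_\infty:=\lim_{\lambda\to\infty}J_\mu(\lambda,0)=\mathbb E\Big[\zeta\int_0^{2\zeta}\frac{Q(x)^2}{x^2}dx\Big].$$
The density $p$ is even and nonincreasing on $(0,\infty)$, and $Q(x)=2\int_0^xp$. Monotonicity and Hardy's inequality give $\int_0^\infty Q(x)^2x^{-2}dx\asymp\int p^2$. The integral on the left can diverge only at zero. Hence $J_\infty<\infty$ exactly when condition 2 holds, and $J_\infty\le C\,\mathbb E|Y|\int p^2$.

Suppose $J_\infty<\infty$, and take $w=w(\Sigma)$. If $\eta\le\sqrt{J_\infty}$, Theorem 4.2 with $\lambda=\sqrt{J_\infty}/\eta$ bounds the error by $C\eta\sqrt{J_\infty}$. Otherwise that bound is trivial, because $J_\infty\ge c$ and the error is at most 2.

Conversely, suppose condition 1 holds. Apply part 2 of Theorem 4.2 with $w=3$ and let $d\to\infty$. Since $\omega_\mu(\eta,\delta)\ge\omega_\mu(\eta,0)-\delta$, there is $K'$ such that $\omega_\mu(\eta,0)<K'\eta$ for all $\eta=3/\sqrt n$ with $n\ge9$. Choose $\lambda_n$ with
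$$\lambda_n\eta^2+J_\mu(\lambda_n,0)/\lambda_n\le K'\eta .$$
Then $J_\mu(\lambda_n,0)\le K'^2$. Also $\lambda_n\to\infty$, because $J_\mu\ge c$. Therefore $J_\infty<\infty$. ∎

*Proof of Corollary 4.4.* Here $Q(x)\asymp_\nu\min\{x,1\}$ for $x>0$. Put $k:=\min\{\zeta,\sqrt\lambda,1/\delta\}$.

With $g(z)=\min\{\zeta z,1\}$, the integral in Definition 4.1 is at most $\int_\delta^\infty\min\{\zeta^2,\lambda,z^{-2}\}dz\le2k$. If $\zeta\ge1$, the integrand equals $z^{-2}$ on $[1/k,2/k]\subset[\delta,2]$, so the integral is at least $k/2$. Hence
$$J_\mu(\lambda,\delta)\asymp_\nu\min\{M(\sqrt\lambda),M(1/\delta)\},\qquad M(x):=\mathbb E\min\{\zeta,x\},$$
and
$$\omega_\mu(\eta,\delta)\asymp_\nu\min\Big\{\eta\sqrt{M(1/\delta)},\ \inf_{\lambda\ge1}\big[\lambda\eta^2+M(\sqrt\lambda)/\lambda\big]\Big\}.$$

For $x\ge1$ we have $\mathbb P(\zeta>x)\asymp_\nu x^{-\nu}$. So $M(x)$ has order $1$, $\log(ex)$ or $x^{1-\nu}$ according as $\nu>1$, $\nu=1$ or $\nu<1$. The infimum then has order $\eta$, $\eta\sqrt{\log(e/\eta)}$ or $\eta^{2(1+\nu)/(3+\nu)}$, respectively. Theorem 4.2 completes the proof. ∎

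### 5.5. Proof of Theorem 4.5

*Upper bound.* Let $\tilde X$ be an independent copy of $X$. Then $f(X)-f(\tilde X)$ is the image under $\mathbf A$ of a spherically symmetric vector, which is nonzero almost surely. Thus $\operatorname{sign}(X-\tilde X)$ has the law of $\operatorname{sign}(Z)$.

Let $m:=\lfloor n/2\rfloor$ and $s_{ij}:=\operatorname{sign}(Z_{ij})$, and note that $s_{ij}s_{ik}=1-|s_{ij}-s_{ik}|$. Averaging over systems of $m$ disjoint pairs, then applying symmetrization and the contraction principle, gives
$$\mathbb E\|\hat T-T\|_{\max}\le\mathbb E\max_{j,k}\Big|\frac1m\sum_{i=1}^ms_{ij}s_{ik}-T_{jk}\Big|\le8\,\mathbb E\max_j\Big|\frac1m\sum_{i=1}^ms_{ij}\Big|.$$
Apply Proposition 5.2 with $g=\operatorname{sign}$. Use (4.1) with $\lambda=1/(\eta\sqrt\delta)$ and with $\lambda=\eta^{-4/3}$. The result is $C\min\{\eta/\sqrt\delta,\eta^{2/3}\}$, which is the right side of (4.3).

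*Lower bound.* We first treat an experiment in which the unknown parameters affect only signs. We then build transelliptical laws whose samples reveal almost nothing more.

*Step 1: the hypotheses.* Let $\ell:=\min\{L,(nw)^{2/3}\}$, so that $\ell\ge w^2\ge9$. Put $N:=\lfloor e^{\ell/2}/2\rfloor-1$. Then $N\le d-1$, $2\log(2N)\le\ell$ and $\log N\ge\ell/4$. For a small absolute constant $c_2$, set
$$\delta_0:=\frac w{2\sqrt\ell}\le\frac12,\qquad\beta:=c_2\sqrt{\frac{\delta_0\ell}n}.$$
Then $\beta\le\delta_0$, and $\beta$ has the order of (4.3).

Let $A,B,Y_1,\dots,Y_N$ be independent standard normal variables. For $\theta\in\{-1,1\}^N$, let $\Sigma_\theta$ be the correlation matrix of
$$Z_1=A,\qquad Z_{j+1}=\theta_j\beta A+\sqrt{1-\beta^2-\delta_0^2}\,B+\delta_0Y_j\quad(j\le N),$$
with any remaining coordinates equal to $A$. We have $w(\Sigma_\theta)\le\sqrt2+\delta_0\sqrt\ell\le w$. An estimate with entrywise error less than $\beta$ recovers $\theta$ from its first row. Give $\theta$ the uniform prior.

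*Step 2: signs do not determine $\theta$.* Suppose we observe $(A_i,B_i)_{i\le n}$ and all $\operatorname{sign}(Z_{ij})$. Given $(A_i,B_i)_{i\le n}$, we face $N$ independent copies of one testing problem. Let $\mathcal K$ be the Kullback–Leibler divergence between its two hypotheses.

Observation $i$ contributes the divergence between Bernoulli laws with parameters $\Phi(x+t)$ and $\Phi(x)$. Here $t=2\beta A_i/\delta_0$, and given $A_i$ the variable $x$ has density at most $\delta_0$. The derivative of $\log(\Phi/(1-\Phi))$ at $y$ is at most $C(1+|y|)$. Bounding the divergence by its symmetrized version, we see that it is at most
$$C|t|\,(1+|x|+|t|)\,|\Phi(x+t)-\Phi(x)| .$$
The integral of this expression over $x\in\mathbb R$ is at most $Ct^2(1+|t|)$. Since $\beta\le\delta_0$,
$$\mathbb E\mathcal K\le Cn\beta^2/\delta_0=Cc_2^2\ell\le\tfrac12\log N$$
for small $c_2$.

By the Bretagnolle–Huber inequality [25, Lemma 2.6], the Bayes error of each test is at least $\frac14e^{-\mathcal K}$. With probability at least $1/2$, this is at least $1/(4N)$. Every procedure therefore fails to recover $\theta$ with probability at least $\frac12(1-e^{-1/4})>0.11$.

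*Step 3: hiding the magnitudes.* Choose $a>0$ so that $\max_{i,j}|\log|Z_{ij}||\le a$ with probability at least $0.997$. A union bound makes this choice independent of $\theta$. Put
$$R:=10^3nda,\qquad H:=R+3a .$$
Let $\zeta=e^{kH}$, where $k$ is uniform on $\{1,\dots,10^3n^2\}$. The values $k_1,\dots,k_n$ are distinct with probability at least $0.999$.

We put a prior on the marginal transformations. Let $\Theta_{jk}$ be independent and uniform on $[0,R]$. Let $\chi_j$ be the increasing bijection of $\mathbb R$ with
$$\chi_j(y)=y+\Theta_{jk}\quad\text{for }|y-kH|\le a,$$
interpolated linearly between these intervals and extended with slope one. It is increasing because $H>R+2a$. Define
$$f_j^{-1}(x):=\operatorname{sign}(x)\exp\chi_j(\log|x|),\qquad f_j^{-1}(0):=0 .$$
Given $\theta$ and $\Theta$, the data $x_{ij}=f_j^{-1}(\zeta_iZ_{ij})$ form a sample from a scale mixture in $\mathcal P(d,w)$.

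On the two events above,
$$x_{ij}=\operatorname{sign}(Z_{ij})\exp\big(k_iH+\Theta_{jk_i}+\log|Z_{ij}|\big),$$
and the $nd$ variables $\Theta_{jk_i}$ are conditionally independent. Let $x_{ij}^*$ be the same expression without the term $\log|Z_{ij}|$. Shifting a uniform variable on $[0,R]$ by at most $a$ changes its law by at most $a/R$ in total variation. The laws of $(\theta,x)$ and $(\theta,x^*)$ are therefore within $0.003+0.001+nda/R<0.01$ of each other.

The array $x^*$ is a function of the signs and of independent randomness, so Step 2 applies to it. Hence every estimator based on $x$ has error at least $\beta$ with probability at least $0.1$ under the prior. This proves the lower bound. ∎

For Remark 4.6, repeat Steps 1 and 2 with $\ell=w^2$, so that $\delta_0=1/2$ and $\beta\asymp w/\sqrt n$. Reveal the values $Z_{ij}$ themselves. Then $\mathbb E\mathcal K=8n\beta^2=4c_2^2\ell$, and the same conclusion follows for every fixed $\mu$.

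## 6. Discussion

Kendall's tau has an effective dimension under the element-wise supremum norm. For a general distribution it is determined by the sample means of the probability integral transforms. For a Gaussian scale mixture, the squared Gaussian width serves uniformly in $\Sigma$ exactly when the latent margin has a finite mean and a square-integrable density.

The mean enters because an observation with scale $\zeta$ crosses the bulk of the ranks when its Gaussian coordinate moves through a window of length $1/\zeta$. A squared slope of order $\zeta^2$ on an event of probability $1/\zeta$ contributes $\mathbb E\zeta$.

Two questions are left open. Theorem 4.2 is a worst-case statement over matrices of a given width, and it does not give a geometric formula for each individual $\Sigma$. Also, the mixing law in the minimax lower bound depends on $n$ and $d$. For one fixed law with infinite mean, such as the Cauchy, we have determined the rate of Kendall's tau but not whether another estimator restores $w/\sqrt n$.

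## Appendix

The lemmas below adapt known arguments to the forms used above. The class $\mathcal F$ is defined in Section 5.1. Sharper entropy bounds for distribution functions, in $L^2$, are given by Blei, Gao and Li [4].

**Lemma A.1.** *For $0<t\le1$, the class $\mathcal F$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-3/2})$ elements.*

*Proof.* The Lipschitz functions of one variable have entropy at most $C/t$. For copulas, let $K=2^q$, and consider a dyadic interval $(u,u']$ of length $2^{-l}$ with $0\le l\le q$. The function $v\mapsto G(u',v)-G(u,v)$ increases from $0$ to $2^{-l}$.

Round its values on $\{0,1/K,\dots,1\}$ down to multiples of $1/K$. There are at most $(K+1)^{2^{q-l}}$ outcomes, and hence at most $(K+1)^{K(q+1)}$ outcomes for all intervals together.

Two copulas with the same outcome differ by at most $(q+1)/K$ on the grid, and by at most $(q+3)/K$ everywhere. The entropy is thus at most $Ct^{-1}\log^3(e/t)$. ∎

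Given Lemma A.1, the next lemma is a case of Chu and Raginsky [6, Theorem 2].

**Lemma A.2.** *For a finite set $\mathcal T\subset[0,1]^m$, let $b(\mathcal T):=\mathbb E\max_{t\in\mathcal T}\sum_i\varepsilon_it_i$. Then*
$$\mathbb E\sup_{\varphi\in\mathcal F}\max_{s,t\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi(s_i,t_i)\Big|\le C\big(b(\mathcal T)+\sqrt m\big).$$

*Proof.* For $\mathcal S\subset\mathbb R^m$, let
$$\gamma_2(\mathcal S):=\inf\sup_{s\in\mathcal S}\sum_{k\ge0}2^{k/2}\operatorname{dist}(s,\mathcal S_k),$$
where the infimum is over sets with $|\mathcal S_0|=1$ and $|\mathcal S_k|\le2^{2^k}$. The Bednorz–Latała theorem [3, Theorem 1.1] and the majorizing measure theorem [24] provide a map $\pi$ with
$$\max_{t\in\mathcal T}\|t-\pi(t)\|_1+\gamma_2(\pi(\mathcal T))\le Cb(\mathcal T).$$
Truncating coordinates to $[0,1]$ preserves this bound. Replacing $s,t$ by $\pi(s),\pi(t)$ changes each sum by at most $Cb(\mathcal T)$.

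By Lemma A.1, $\mathcal F$ has a $C2^{-2k/3}$-net of size $2^{2^k}$. Combine it with the $k$th approximating set for $\pi(\mathcal T)$ in each argument. This gives at most $2^{2^{k+2}}$ vectors. Consequently, the set of all vectors $(\varphi(\pi(s)_i,\pi(t)_i))_{i\le m}$ has $\gamma_2$ at most
$$C\gamma_2(\pi(\mathcal T))+C\sqrt m\sum_k2^{k/2-2k/3}.$$
The generic chaining bound [24] completes the proof. ∎

The increment estimate in the next proof is the one used by Schechtman [23] for norms.

**Lemma A.3.** *Let $Z^1,\dots,Z^d\in\mathbb R^n$ be the columns of a matrix with independent $N_d(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix. If $\mathcal A\subset\mathbb R^n$ has standard Gaussian measure at least $1/2$, then*
$$\mathbb E\max_j\operatorname{dist}(Z^j,\mathcal A)^2\le Cw(\Sigma)^2 .$$

*Proof.* Put $D_j:=\operatorname{dist}(Z^j,\mathcal A)$. The vectors $(Z^j+Z^k)/2$ and $(Z^j-Z^k)/2$ are independent. Given the first, $D_j-D_k$ is an odd $2$-Lipschitz function of the second. Gaussian concentration gives
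$$\mathbb Ee^{t(D_j-D_k)}\le\exp\{t^2\,\mathbb E(Z_{1j}-Z_{1k})^2/2\}\qquad(t\in\mathbb R).$$
By Talagrand's comparison theorem [24], any process with these increments satisfies $\mathbb E\max_j|D_j-D_1|\le C\,\mathbb E\max_jZ_{1j}$.

The variable $D_1$ has median zero, so $\mathbb ED_1\le C$. Finally, $\max_jD_j$ is a $1$-Lipschitz function of a standard Gaussian matrix, so its variance is at most one. The claim follows because $w(\Sigma)\ge\sqrt{2/\pi}$. ∎

The last lemma is the order-two case of a standard argument for polynomial chaos; see Kwapień [17].

**Lemma A.4.** *Let $W$ be a centered vector-valued $U$-statistic of order two. Write $W=W_1+W_2$ for its Hoeffding decomposition into linear and degenerate parts. Then $\mathbb E\|W_1\|\le5\,\mathbb E\|W\|$ for every norm.*

*Proof.* Let $\bar W$ be the average of $\mathbb E[W\mid x_i,\,i\in I]$ over all subsets $I\subset\{1,\dots,n\}$. Then $\bar W=W_1/2+W_2/4$, so $W_1=4\bar W-W$. Jensen's inequality gives $\mathbb E\|\bar W\|\le\mathbb E\|W\|$. ∎
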